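# The Minimax Delay of Change Detection with Adaptive Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent takes one noisy linear measurement of a $d$-dimensional parameter per round and must report a change of size $\varepsilon$ in an unknown direction. Let $L$ be the logarithm of the normalized mean time to a false alarm. First-order theory predicts a delay of $2L/\varepsilon^2$ and leaves the role of the dimension open. We determine that role. For unit-norm measurements, the minimax delay is $(1+o(1))(2L+d\sqrt{8L})/\varepsilon^2$ as $L\to\infty$, uniformly in $d$. For the hardest action set, it is $(L+\min\{dL,\,d^{4/3}L^{1/3}\})/\varepsilon^2$ up to factors polylogarithmic in $d$. We also show that, for every action set, detection is equivalent up to universal constants to the search for an action that responds weakly to the change.

## I. Introduction

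An agent that monitors a complex environment can rarely observe all of it at once. It must decide where to look, and that decision determines how soon it notices a change. Looking in the right place, however, requires knowing something about a change that has not yet been detected.

As a running example, take an array of $d$ antennas connected to one receiver. In each round the agent chooses a unit vector of weights, called a beam, and observes the weighted signal in noise. At an unknown time, an emitter of strength $\varepsilon$ and unknown signature is switched on. A beam aligned with the signature collects all of its energy, whereas a random beam collects a fraction $1/d$. To keep false alarms rare, the agent must collect energy of order $L$ before it reports.

Two strategies suggest themselves. The agent can do without aiming, which takes about $dL/\varepsilon^2$ rounds. It can also estimate the signature first, which takes about $(d^2+L)/\varepsilon^2$ rounds. Standard lower bounds give only $(d+L)/\varepsilon^2$. At $L=d$, these bounds differ by a factor $d$. This paper closes the gap, both for beams and for the worst case over sets of linear measurements.

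**Related Work.** The minimax formulation of change detection is due to Lorden [1], and Lai [2] developed general information bounds for it. Adaptive choice of experiments goes back to Chernoff [3]. Detectors with controlled sensing that are first-order optimal as the false alarm rate vanishes are given in [4], [5]; see [6] for a recent survey. Gopalan, Lakshminarayanan and Saligrama [7] study the bandit formulation with finite-sample bounds. Their delay is a multiple of the first-order term plus an additive term. They do not optimize that term, and it grows as $d^5$ in their single-coordinate example. Nonadaptive compressive measurements are treated in [8].

For testing whether an arbitrary vector is zero at fixed error levels, Arias-Castro [9] shows that order $d/\varepsilon^2$ measurements are necessary, and that they suffice without adaptivity. Maiti, Xu and Jamieson [10] estimate the norm with failure probability $\delta$ from $O(d\log(1/\delta)/\varepsilon^2)$ measurements. To our knowledge, no earlier work determines the joint dependence of the delay on the dimension and the false alarm level.

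Some of our tools have established precedents. Separating exploration from verification is common in pure exploration [11]. Explore-then-commit rules and Gaussian-prior lower bounds on the ball appear in [12]. Other techniques are credited where they are used.

**Paper Contribution.** We first characterize the minimax delay, for any action set and class of changes, by a search problem that involves no false alarm constraint (Theorem 3.1). We then find the delay on the unit ball with its exact leading constant in every regime of $d$ (Theorem 3.5). Finally, we prove an upper bound for all action sets and a lower bound that matches it up to logarithms (Theorems 3.6 and 4.1). At $L=d$, and in units of $\varepsilon^{-2}$, the answers are $d^{3/2}$ for the ball and about $d^{5/3}$ in the worst case.

**Notation.** The letters $c,C,\gamma_0,L_0$ denote positive universal constants, and $c,C$ may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\Lambda=\log(ed)$. We use the following standard inequality. If the $z_s$ are conditionally standard normal and the $a_s$ are predictable, then for $u,v>0$,

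$$\mathbb P\Big(\exists t:\ \sum_{s\le t}a_sz_s\ge u,\ \sum_{s\le t}a_s^2\le v\Big)\le e^{-u^2/(2v)}.\tag{1}$$

## II. Problem Setup

In round $t$ the agent selects $x_t\in\mathcal A\subset\mathbb R^d$ and observes

$$y_t=x_t^\top\theta\,\mathbf 1\{t>\nu\}+\eta_t,$$

where the $\eta_t$ are independent $N(0,1)$ variables. The change time $\nu\ge0$ and the change $\theta\in\Theta$ are unknown. A known pre-change parameter can be subtracted, so we take it to be zero.

A *detector* is an adaptive, possibly randomized, rule for selecting actions, together with a stopping time $\tau\ge1$. It is *admissible* if $\mathbb E_\infty\tau\ge\gamma$, where the subscript means that no change occurs. Its *delay* is

$$\sup_{\theta\in\Theta}\ \sup_{\nu\ge0}\ \operatorname{ess\,sup}\ \mathbb E_{\nu,\theta}\big[(\tau-\nu)^+\mid\mathcal F_\nu\big],$$

where $\mathcal F_\nu$ is the history through round $\nu$. Let $D(\mathcal A,\Theta,\gamma)$ be the infimum of the delay over admissible detectors.

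Put $K=\operatorname{conv}(\mathcal A\cup-\mathcal A)$ and $h(\theta)=\max_{x\in K}x^\top\theta$. Thus $h(\theta)$ is the largest absolute response of any action to the change.

**Assumption 2.1:** (a) The set $\mathcal A$ is compact and spans $\mathbb R^d$. (b) The set $\Theta$ is nonempty, and $h(\theta)\le1$ for all $\theta\in\Theta$. △

Our main interest is a change in an arbitrary direction. For $0<\varepsilon\le1/2$, define

$$\Theta_\varepsilon=\{\theta:\varepsilon\le h(\theta)\le1\},\qquad L=\log(\gamma\varepsilon^2/d),\qquad D(\mathcal A)=D(\mathcal A,\Theta_\varepsilon,\gamma).$$

The agent can *measure* any $x\in K$ by drawing a sign $s$ and an action $a$ with $\mathbb E[sa]=x$, playing $a$, and recording $sy$. Before the change, the record is exactly $N(0,1)$. After the change, it has mean $x^\top\theta$ and variance at most $2$. For $x\in\mathcal A\cup-\mathcal A\cup\{0\}$, an exact $N(x^\top\theta,1)$ record is available.

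## III. Adaptive Change Detection

We begin by reducing detection to search. We then treat the unit ball, and afterwards arbitrary action sets.

### A. Searching before confirming

A *search of length $n$* takes at most $n$ post-change measurements and outputs some $x\in K$. It *reaches level $\rho$* if $\mathbb P_\theta(x^\top\theta\ge\rho)\ge1/8$ for every $\theta\in\Theta$. Let $N(\rho)$ be the least length of such a search, or $\infty$ if there is none.

**Theorem 3.1 (Equivalence of Detection and Search):** *Let $\gamma\ge\gamma_0$ and $\Gamma=\inf_{0<\rho\le1}\{N(\rho)+\rho^{-2}\log\gamma\}$. Then*

$$c\min\{\Gamma,\sqrt\gamma\}\le D(\mathcal A,\Theta,\gamma)\le C\,\Gamma.\qquad\triangle$$

Whenever $\gamma\ge\Gamma^2$, it is therefore optimal up to a constant to find one measurement and repeat it. The proof rests on three lemmas.

> **Algorithm 1: Search and Confirm (SC)**
>
> **Input:** a search of length $n$ that reaches level $\rho$, and $\ell\ge1$.
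>
> **Repeat:** run the search, padded to $n$ rounds. Measure its output $n'=\lceil16\ell/\rho^2\rceil$ times. Raise the alarm if the average is at least $\rho/2$.

**Lemma 3.2 (Performance of SC):** *SC satisfies $\mathbb E_\infty\tau\ge(n+n')e^\ell$ and has delay at most $17(n+n')$.* △

*Proof:* Without a change, a cycle ends in an alarm with probability at most $e^{-n'\rho^2/8}\le e^{-\ell}$. After the change, Chebyshev's inequality shows that a successful search is confirmed with probability at least $1-8/(n'\rho^2)\ge1/2$. Every cycle after the one in progress thus raises the alarm with probability at least $1/16$. ■

In particular, for $L\ge1$, a search of length $n\ge d/\varepsilon^2$ that reaches level $\rho$ on $\Theta_\varepsilon$ gives

$$D(\mathcal A)\le C(n+L/\rho^2).\tag{2}$$

The next lemma is a form of Lai's change-of-measure argument [2].

**Lemma 3.3 (Energy Needed for an Alarm):** *Take an admissible detector with delay $\Delta$, and an integer $n\ge1$. There is a randomized experiment with observations $y_t=x_t^\top\theta+\eta_t$ and a stopping time $T$, with $x_t=0$ for $t>T$, such that $\mathbb E_\theta T\le\Delta$ for all $\theta\in\Theta$. Moreover, $J=\sum_{t\le n}(x_t^\top\theta)^2$ satisfies*

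$$\mathbb P_\theta(T\le n,\ J\le j)\le\frac{2n}{\gamma}e^{j/2+u\sqrt j}+e^{-u^2/2}\tag{3}$$

*for all $\theta\in\mathbb R^d$ and $j,u>0$.* △

*Proof:* Some $\nu$ satisfies $\mathbb P_\infty(\tau>\nu)>0$ and $\mathbb P_\infty(\tau\le\nu+n\mid\tau>\nu)\le2n/\gamma$. Otherwise $\mathbb P_\infty(\tau>in)\le(1-2n/\gamma)^i$ for all $i$, which gives $\mathbb E_\infty\tau\le\gamma/2$.

Simulate the first $\nu$ rounds under no change, conditionally on $\tau>\nu$. Then continue the detector on real observations, and put $T=\tau-\nu$. This gives $\mathbb E_\theta T\le\Delta$ on $\Theta$ and $\mathbb P_0(T\le n)\le2n/\gamma$.

On the first $n$ real rounds, $d\mathbb P_\theta/d\mathbb P_0=e^{J/2+Z}$, where $Z=\sum_{t\le n}(x_t^\top\theta)(y_t-x_t^\top\theta)$. By (1), $\mathbb P_\theta(Z\ge u\sqrt j,\ J\le j)\le e^{-u^2/2}$. On the rest of $\{J\le j\}$, the likelihood ratio is at most $e^{j/2+u\sqrt j}$. ■

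The third lemma uses Levin's strategy of spending equal effort on every scale; see [13].

**Lemma 3.4 (Multiscale Search):** *Let $\mu$ be a known symmetric distribution on $\mathcal A\cup-\mathcal A\cup\{0\}$, and let $0<r\le b\le1$. There is a search of length $Cr^{-2}\log(2b/r)$ with the following property. If $\mathbb E_{x\sim\mu}\min\{(x^\top\theta)^2,b^2\}\ge r^2$, its output satisfies $x^\top\theta\ge r/8$ with probability at least $3/4$.* △

*Proof:* Given $m$ Bernoulli arms, median elimination [14] uses at most $Cm/\alpha^2$ samples and returns an $\alpha$-optimal arm with probability at least $0.9$. Apply it to the bits $\mathbf 1\{y>0\}$, whose means are $\Phi(x^\top\theta)$ for the normal distribution function $\Phi$. For $0<a\le1$ we have $\Phi(a)-\Phi(a/2)>a/10$. Hence, if one of $m$ actions has response at least $a$, then $Cm/a^2$ measurements select one with response at least $a/2$, with probability at least $0.9$.

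Consider the levels $a_i=2^ir/2\le b$ for $i\ge0$, and let $p_i=\mu(x^\top\theta\ge a_i)$. For every real $v$,

$$\min\{v^2,b^2\}\le r^2/4+\sum_i4a_i^2\,\mathbf 1\{|v|\ge a_i\}.$$

By symmetry of $\mu$, this gives $\sum_i4^ip_i\ge3/8$.

At level $i$, draw $8\cdot4^i$ actions from $\mu$ and select among them with $a=a_i$. Each level costs at most $C/r^2$ measurements. With probability at least $1-e^{-3}$, some level $i$ contains an action with response at least $a_i$. Finally, select among the winners of all levels with $a=r/4$. The total failure probability is at most $e^{-3}+0.2<1/4$. ■

*Proof of Theorem 3.1:* The upper bound is Lemma 3.2 with $\ell=\log\gamma$.

For the lower bound, take an admissible detector with delay $\Delta\le\sqrt\gamma/20$. Apply Lemma 3.3 with $n=\lceil8\Delta\rceil\le9\Delta$, $j=\frac14\log\gamma$ and $u=3$. Since $2n/\gamma\le\gamma^{-1/2}$, the right side of (3) is at most $1/8$ for $\gamma\ge\gamma_0$. Also $\mathbb P_\theta(T>n)\le1/8$. Thus $J>j$ with probability at least $3/4$ for every $\theta\in\Theta$. In particular, $r^2:=j/n\le1$.

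Run this experiment for $n$ rounds. Then apply Lemma 3.4 with $b=1$ and with $\mu$ uniform on the list $\pm x_1,\dots,\pm x_n$. The combined search reaches level $r/8$. Since $r^{-2}\le\gamma$, its length is at most $Cn$. Therefore $\Gamma\le Cn+64r^{-2}\log\gamma\le C\Delta$. ■

### B. Detection on the unit ball

**Theorem 3.5 (Sharp Delay on the Ball):** *As $L\to\infty$, uniformly over $d\ge1$ and $0<\varepsilon\le1/2$,*

$$D(\mathbb B)=(1+o(1))\,\frac{2L+d\sqrt{8L}}{\varepsilon^2}.\qquad\triangle$$

The first-order prediction is thus accurate exactly when $L/d^2\to\infty$. No bound of the form $C(L+d^a)/\varepsilon^2$ can hold with $a<2$. In the antenna example with $L\ll d^2$, an optimal agent raises the alarm using a beam that collects only a fraction of about $\sqrt{2L}/d$ of the emitter's energy.

SC can lose a whole cycle when the change arrives at a bad moment. To obtain the exact constant, we use a sliding estimate and abandon poor beams early. Fix an integer $q\ge4$ and set

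$$\rho^2=\frac{\varepsilon^2}{1+d/\sqrt{2L}},\qquad p=\Big\lceil\frac{\sqrt{2L}}{q\varepsilon^2}\Big\rceil,\qquad b=\Big\lceil\frac{2L}{(q-3)^2\rho^2}\Big\rceil,\qquad\beta_i=\Big(1-\frac1q-\frac{2i}{q^3}\Big)\rho.$$

> **Algorithm 2: Sliding Search and Confirm (SSC)**
>
> **Repeat:**
> 1. Take a *block* of $p$ measurements of each coordinate.
> 2. Let $\hat\theta$ be the coordinatewise average over the last $q$ blocks, or over all blocks if there are fewer. Put $x=\hat\theta/\|\hat\theta\|$.
> 3. For $i=1,\dots,q^2$, take a *batch* of $b$ measurements of $x$. If its average is below $\beta_i$, return to step 1.
> 4. If all the batches pass, raise the alarm.

For the lower bounds we need the usual Gaussian posterior recursion. Run the experiment of Lemma 3.3 with $\theta=\sigma g$, where $g\sim N(0,I)$. Put

$$V_t=\sigma^2\sum_{s\le t}x_sx_s^\top,\qquad B_t=I-(I+V_t)^{-1}.$$

After $t$ rounds, the posterior of $g$ is $N(m_t,(I+V_t)^{-1})$. There are predictable vectors $v_s$ and conditionally standard normal innovations $z_s$ such that

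$$m_t=\sum_{s\le t}v_sz_s,\qquad B_t=\sum_{s\le t}v_sv_s^\top,\qquad\mathbb E\|m_t\|^2=\mathbb E\operatorname{tr}B_t\le\mathbb E\operatorname{tr}V_t.\tag{4}$$

*Proof of Theorem 3.5:* Write $F=2L+d\sqrt{8L}$. All $o(1)$ terms are uniform in $d$ and $\varepsilon$.

*Upper bound.* An alarm requires the average of $q^2b$ measurements to be at least $(1-3/q)\rho$. Without a change, this has conditional probability at most $e^{-L}$ in each cycle. For large $L$, a cycle lasts at least $pd\ge d/\varepsilon^2$ rounds. Hence SSC is admissible.

Suppose that $\hat\theta$ is computed from $q$ post-change blocks. Then $\hat\theta=\theta+s\xi$, where $\xi\sim N(0,I)$ and $s^2\le\varepsilon^2/\sqrt{2L}$. Split $\xi$ into its coordinate $\xi_1$ along $\theta$ and its orthogonal part $\xi_\perp$. The variable $\|\xi_\perp\|^2/\sqrt{2L}$ has mean at most $d/\sqrt{2L}$ and standard deviation at most $\sqrt{d/L}=o(1+d/\sqrt{2L})$. With probability $1-o(1)$, we therefore have $A:=\|\theta\|+s\xi_1\ge(1-o(1))\varepsilon$ and

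$$x^\top\theta=\|\theta\|\big(1+s^2\|\xi_\perp\|^2/A^2\big)^{-1/2}\ge(1-1/q)\rho.\tag{5}$$

Condition on any history at any time $t_0\ge\nu$. Consider the current cycle and the next $q$ cycles. The average of a batch started after $t_0$ is within $\rho/q^3$ of its mean, except with probability at most $2e^{-L/q^8}$. With probability $1-o(1)$, all such batches in these cycles are this accurate, and (5) holds in the last cycle if it is reached.

On this event, once such a batch passes, all later batches of its cycle pass, because the thresholds decrease by $2\rho/q^3$. An unsuccessful cycle thus contains at most one such batch. By (5), the last cycle is successful. The alarm therefore comes within

$$H=(q+1)pd+(q^2+q+1)b$$

rounds of $t_0$. Repeating the argument every $H$ rounds bounds the delay by $(1+o(1))H$. Since $\varepsilon^2H\le(1+C/q+o(1))F$ and $q$ is arbitrary, the upper bound follows.

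*Lower bound.* Take an admissible detector with delay $\Delta\le F/\varepsilon^2$, and fix $0<\delta<1/3$. Apply Lemma 3.3 with $n=\lceil\Delta/\delta\rceil$, $j=2(1-\delta)L$ and $u=L^{1/4}$. Since $2n/\gamma\le CLe^{-L}/\delta$, the right side of (3) is $o(1)$. Also $\mathbb P_\theta(T>n)\le\delta$. For large $L$, it follows that

$$\mathbb E_\theta\sqrt J\ge(1-2\delta)\sqrt{2L}\qquad\text{for all }\theta\in\Theta_\varepsilon.\tag{6}$$

If $d\le L^{1/4}$, take $\|\theta\|=\varepsilon$. Then $\varepsilon^2\Delta\ge\mathbb E_\theta J\ge(1-2\delta)^2\,2L$, which suffices because $F=(1+o(1))2L$.

If $d>L^{1/4}$, use the Gaussian prior with $\sigma^2=(1+\delta)\varepsilon^2/d$. It gives $\Theta_\varepsilon$ probability $1-o(1)$. Write $V=V_n$ and $m=m_n$, and let $\lambda$ be the largest eigenvalue of $V$. Since $\operatorname{tr}V\le\sigma^2\min\{T,n\}$,

$$\kappa:=\mathbb E\operatorname{tr}V\le(1+o(1))\sigma^2\Delta=o(L).\tag{7}$$

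Now $J=g^\top Vg$, and $\mathbb E(g-m)^\top V(g-m)=\mathbb E\operatorname{tr}(V(I+V)^{-1})\le\kappa$. The triangle and Cauchy–Schwarz inequalities give

$$\mathbb E\sqrt J\le\sqrt{\mathbb E\lambda\cdot\mathbb E\|m\|^2}+\sqrt\kappa.$$

By (6) and (7), $\mathbb E\lambda\cdot\mathbb E\|m\|^2\ge\ell:=(1-3\delta)^2\,2L$ for large $L$.

The largest eigenvalue contributes at most $1$ to $\operatorname{tr}B_n$. In other words, measurements concentrated on one direction teach the agent little. Put $r=\kappa-\mathbb E\lambda$. Applying Jensen's inequality to the other $d-1$ eigenvalues in (4) gives

$$\mathbb E\|m\|^2\le1+\frac{(d-1)r}{d-1+r},\qquad\text{and hence}\qquad\frac1{\mathbb E\|m\|^2}\ge\frac1d+\frac{(1-1/d)^2}{r+1}.$$

Consequently,

$$\kappa=r+\mathbb E\lambda\ge r+\frac\ell d+\frac{\ell(1-1/d)^2}{r+1}\ge\frac\ell d+2\Big(1-\frac1d\Big)\sqrt\ell-1.$$

Together with (7), this gives $(1+\delta+o(1))\varepsilon^2\Delta\ge((1-3\delta)^2-o(1))F$. Let $\delta\to0$. ■

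### C. Detection with arbitrary action sets

On the ball, every noisy estimate of $\theta$ can be normalized into a useful action. A general action set may have no long vector in the estimated direction, so a different search is needed.

**Theorem 3.6 (Upper Bound for Every Action Set):** *For every $\mathcal A$ and every $L\ge1$,*

$$D(\mathcal A)\le\frac C{\varepsilon^2}\Big(L+\min\big\{d(L+\Lambda),\ d^{4/3}L^{1/3}\Lambda^{2/3}\big\}\Big).\qquad\triangle$$

The search splits the best action into a point of a small net and a short remainder. If the net point responds to the change, least squares finds a good net point. If the remainder responds, a regularized maximization captures part of its response. We prepare two ingredients.

***1) Design.*** For $n\ge2d$, choose $a_1,\dots,a_n\in\mathcal A$ to maximize the determinant of $W=\sum_ta_ta_t^\top$. We recall the exchange argument for such designs; see [15]. Replacing $a_t$ by $x\in\mathcal A$ multiplies the determinant by

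$$(1-a_t^\top W^{-1}a_t)(1+x^\top W^{-1}x)+(a_t^\top W^{-1}x)^2\le1.$$

Summing over $t$ gives $(n-d+1)\,x^\top W^{-1}x\le d$. By convexity,

$$x^\top W^{-1}x\le2d/n\qquad\text{for all }x\in K.\tag{8}$$

***2) Coordinates.*** Let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $g\sim N(0,I)$. We use two classical results; see [16].

- *The $MM^*$ estimate (Figiel, Tomczak-Jaegermann and Pisier).* Every symmetric convex body in $\mathbb R^d$ has an invertible linear image $K$ whose support function $h$ satisfies $\mathbb E\|g\|_K\cdot\mathbb Eh(g)\le Cd\Lambda$.
- *Sudakov's inequality.* For $k\ge1$, there is a set $\mathcal N\subset K$ with $|\mathcal N|\le e^k$ such that every point of $K$ is within Euclidean distance $C\,\mathbb Eh(g)/\sqrt k$ of $\mathcal N$.

Our problem is unchanged by $x\mapsto Rx$, $\theta\mapsto R^{-\top}\theta$ for invertible $R$. We may therefore assume that $\mathbb E\|g\|_K=1/8$ and that $\mathcal N$ has covering radius at most $Cd\Lambda/\sqrt k$.

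> **Algorithm 3: Net-or-Remainder Search (NRS)**
>
> **Input:** $k\ge1$.
> 1. Measure the design above with $n=\lceil2^{11}dk/\varepsilon^2\rceil$, and compute the least-squares estimate $\hat\theta$.
> 2. Let $x'$ maximize $x^\top\hat\theta$ over $\mathcal N$.
> 3. Let $x''$ maximize $x^\top\hat\theta-\frac12x^\top W^{-1/2}x$ over $K$.
> 4. Output $x'$ or $x''$ with equal probability.

**Lemma 3.7 (Level Reached by NRS):** *On $\Theta_\varepsilon$, NRS reaches level $c\,\varepsilon\min\{1,k/(d\Lambda)\}$.* △

*Proof:* Put $Q=W^{-1/2}$, so that $\hat\theta=\theta+Qz$ with $z\sim N(0,I)$. Choose $x_*\in K$ with $x_*^\top\theta\ge\varepsilon$, and let $x_0$ be a nearest point of $\mathcal N$.

First suppose that $x_0^\top\theta\ge\varepsilon/2$. By (8) and a union bound, $|x^\top Qz|\le\varepsilon/8$ for all $x\in\mathcal N$, except with probability at most $2e^{-7k}$. On this event, $x'^\top\theta\ge\varepsilon/4$.

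Otherwise, $u=(x_*-x_0)/2$ lies in $K$ and satisfies $u^\top\theta\ge\varepsilon/4$. By the covering radius and (8), there is a universal $C_1$ with

$$u^\top Qu\le\|u\|\,\|Qu\|\le\frac{Cd\Lambda}{\sqrt k}\sqrt{\frac{2d}n}\le\frac{C_1\varepsilon d\Lambda}k.$$

Markov's inequality gives $\mathbb P(\|z\|_K\le1/2)\ge3/4$. By symmetry, $\|z\|_K\le1/2$ and $z^\top\theta\ge0$ hold together with probability at least $3/8$. On this event, $z+tu\in K$ for $t=\min\{1/2,\ k/(4C_1d\Lambda)\}$.

Up to a term that does not depend on $x$, the objective in step 3 equals $x^\top\theta-\frac12(x-z)^\top Q(x-z)$. Comparing $x''$ with $z+tu$ gives

$$x''^\top\theta\ge z^\top\theta+t\,u^\top\theta-\tfrac12t^2u^\top Qu\ge t\varepsilon/8.$$

In both cases, the output has the required response with probability at least $3/16$. ■

*Proof of Theorem 3.6:* Lemma 3.7 and (2) give

$$\varepsilon^2D(\mathcal A)\le C\big(dk+L+Ld^2\Lambda^2/k^2\big).$$

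Taking $k=(dL\Lambda^2)^{1/3}$ yields the second term of the minimum.

For the first term, let $\mu$ be uniform on the signed points of a design of size $2d$. By (8) and Cauchy–Schwarz, $\mathbb E_\mu(x^\top\theta)^2\ge h(\theta)^2/(2d)$. For $x\in K$ and $\theta\in\Theta_\varepsilon$, we also have

$$\min\{(x^\top\theta)^2,\varepsilon^2\}\ge\varepsilon^2(x^\top\theta)^2/h(\theta)^2.$$

Lemma 3.4 thus applies with $b=\varepsilon$ and $r=\varepsilon/\sqrt{2d}$. By (2), $\varepsilon^2D(\mathcal A)\le Cd(\Lambda+L)$. ■

## IV. Study of a Hardest Action Set

We return to the antenna array, now restricted to a fixed dictionary of beams. A random dictionary of the right size shows that the exponents in Theorem 3.6 are optimal.

**Theorem 4.1 (Worst-Case Lower Bound):** *For every $d\ge1$, $0<\varepsilon\le1/2$ and $L\ge L_0$, there is an action set $\mathcal A\subset\mathbb R^d$ with*

$$D(\mathcal A)\ge\frac c{\varepsilon^2}\Big(L+\min\big\{dL/\Lambda,\ d^{4/3}L^{1/3}\big\}\Big).\qquad\triangle$$

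Ignoring logarithms of $d$, the normalized delay $\varepsilon^2D$ has the following orders.

| Range of $L$ | Unit ball | Hardest action set |
|---|---|---|
| $L_0\le L\le\sqrt d$ | $d\sqrt L$ | $dL$ |
| $\sqrt d\le L\le d^2$ | $d\sqrt L$ | $d^{4/3}L^{1/3}$ |
| $L\ge d^2$ | $L$ | $L$ |

In the construction, the change is aligned with one beam of the dictionary. For a long time, however, the observations resemble those from a Gaussian change, which no beam matches well. Part (c) of the next lemma makes this precise. It is a soft-covering statement in the sense of Wyner, and it uses doubly exponential concentration as in [17].

For $V\succeq0$, let $f_{m,V}$ be the density of $N(m,(I+V)^{-1})$ with respect to $N(0,I)$:

$$\log f_{m,V}(g)=\tfrac12\log\det(I+V)+\tfrac12\|g\|^2-\tfrac12(g-m)^\top(I+V)(g-m).$$

**Lemma 4.2 (Random Dictionary):** *There is a universal $C_0\ge300$ with the following property. If $C_0\Lambda\le k\le d/144$ and $M=\lfloor e^k\rfloor$, then there are vectors $g_1,\dots,g_M$ spanning $\mathbb R^d$ such that:*

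*(a) $2d/3\le\|g_i\|^2\le4d/3$ for all $i$;*

*(b) if $0\preceq B\preceq I$ and $\operatorname{tr}B\le k$, then fewer than $d$ indices satisfy $g_i^\top Bg_i>16k$;*

*(c) if $V\succeq0$, $\operatorname{tr}V\le k/8$ and $\|m\|^2\le k/8$, then $M^{-1}\sum_if_{m,V}(g_i)\ge1/4$.* △

*Proof:* Draw the $g_i$ independently from $N(0,I)$. They span $\mathbb R^d$ almost surely, and (a) fails with probability at most $2Me^{-d/72}\le2e^{-k}$.

For (b), let $G$ have $d$ of the vectors as its columns. Let $\psi(G)$ be the supremum of $\|B^{1/2}G\|_F$ over the matrices $B$ in (b). This function is 1-Lipschitz in the Frobenius norm, and $\mathbb E\psi(G)\le\sqrt k\,\mathbb E\|G\|_{\rm op}\le2\sqrt{kd}$. Gaussian concentration gives $\mathbb P(\psi(G)^2>16kd)\le e^{-2kd}$. A union bound over at most $e^{kd}$ choices of columns shows that (b) fails with probability at most $e^{-kd}$.

For (c), fix $(m,V)$ and write $f=f_{m,V}$. Then $\mathbb Ef=1$, and a Gaussian integral gives

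$$\mathbb Ef^2=\frac{\det(I+V)}{\det(I+2V)^{1/2}}\,e^{m^\top(I+V)(I+2V)^{-1}m}\le e^{\operatorname{tr}V+\|m\|^2}\le e^{k/4}.$$

Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, Chernoff's method yields

$$\mathbb P\Big(M^{-1}\sum_if(g_i)\le\tfrac12\Big)\le\exp\Big(-\frac M{8\,\mathbb Ef^2}\Big)\le\exp(-e^{3k/4}/16).$$

The pairs $(m,V)$ in (c) form a convex set of dimension at most $2d^2$ and radius at most $d$, using the Frobenius norm for $V$. Under (a), differentiation shows that each $\log f_{m,V}(g_i)$ is $Cd^2$-Lipschitz on this set. A fixed net of size $\exp(Cd^2\Lambda)$ therefore approximates all the $f_{m,V}(g_i)$ within a factor $2$. For large $C_0$, the union bound over the net fails with probability less than $1/4$. Hence (a)–(c) hold together with positive probability. ■

*Proof of Theorem 4.1:* Put

$$k=\tfrac1{144}\min\{L/\Lambda,\ (dL)^{1/3},\ d\}.$$

Theorem 3.5 gives $\varepsilon^2D(\mathbb B)\ge c(L+d\sqrt L)$. If the minimum defining $k$ equals $d$, then $L\ge d^2$, so $d^{4/3}L^{1/3}\le L$ and the ball proves the theorem. If $k<C_0\Lambda$, then $k^2\le C_0L$, and the ball again suffices. In the remaining case Lemma 4.2 applies. It is then enough to find $\mathcal A$ with $\varepsilon^2D(\mathcal A)\ge cdk$, and to take the harder of $\mathcal A$ and $\mathbb B$.

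Let $\mathcal A=\{g_i/\sqrt d:i\le M\}$, $\sigma=3\varepsilon/(2\sqrt d)$ and $\theta_i=\sigma g_i$. By (a), $\varepsilon\le h(\theta_i)\le2\varepsilon$, so $\theta_i\in\Theta_\varepsilon$. Take an admissible detector with delay $\Delta$, and apply Lemma 3.3 with $n=\lfloor dk/(300\varepsilon^2)\rfloor$. Then

$$\sigma^2n\le3k/400,\qquad\operatorname{tr}V_n\le k/100.$$

We first analyze the experiment under the Gaussian prior $\theta=\sigma g$. Denote its law by $\mathbb Q$.

*Step 1: no beam becomes promising.* Let $t_i$ be the first $t\le n$ with $g_i^\top B_tg_i>16k$, or $\infty$ if there is none. The event $\{t_i\le t\}$ is determined before $y_t$ is observed. Using (4), split

$$g_i^\top m_t=\sum_{s\le t,\ s<t_i}g_i^\top v_sz_s+\sum_{t_i\le s\le t}g_i^\top v_sz_s.$$

The first sum has predictable quadratic variation at most $16k$. By (1), its absolute value is at most $8k$ for all $i$ and $t$, except with probability $2Me^{-2k}\le0.01$.

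Since $B_t$ increases with $t$, property (b) shows that fewer than $d$ of the $t_i$ are finite. Rank these indices by $t_i$, breaking ties by $i$. For each fixed rank, the second sum has predictable coefficients, because the index with that rank is known when its sum begins. Its predictable quadratic variation is at most $4d/3$. By (1) and a union bound over ranks, all second sums have absolute value at most $4\sqrt{d\Lambda}$, except with probability $2de^{-6\Lambda}\le0.01$.

With probability at least $0.98$, we thus have

$$(x_t^\top m_{t-1})^2\le128k^2/d+32\Lambda\qquad\text{for all }t\le n.\tag{9}$$

*Step 2: the alarm is unlikely under $\mathbb Q$.* We have

$$J\le2\sigma^2\sum_{t\le n}(x_t^\top m_{t-1})^2+2\sigma^2\sum_{t\le n}\big(x_t^\top(g-m_{t-1})\big)^2.$$

The second term has mean at most $2\,\mathbb E\operatorname{tr}V_n\le k/50$, so it exceeds $k/2$ with probability at most $0.04$. Together with (9), this gives

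$$J\le2k^3/d+k\Lambda\le L$$

with probability at least $0.94$.

Integrate (3) over the prior with $j=L$ and $u=3$. Since $2n/\gamma\le Le^{-L}$, we obtain $\mathbb Q(T\le n,\ J\le L)\le0.02$ for $L\ge L_0$. By (4) and Markov's inequality, $\mathbb Q(\|m_n\|^2>k/8)\le0.08$. Therefore the event

$$E=\{T>n,\ \|m_n\|^2\le k/8\}$$

satisfies $\mathbb Q(E)\ge4/5$.

*Step 3: transfer to the dictionary.* By Bayes' rule, the law of the first $n$ rounds under $\mathbb P_{\theta_i}$ has density $f_{m_n,V_n}(g_i)$ with respect to their law under $\mathbb Q$. Property (c) gives

$$\frac1M\sum_i\mathbb P_{\theta_i}(T>n)\ge\mathbb E_{\mathbb Q}\Big[\mathbf 1_E\,\frac1M\sum_if_{m_n,V_n}(g_i)\Big]\ge\frac15.$$

For some $i$, it follows that $\Delta\ge\mathbb E_{\theta_i}T\ge(n+1)/5\ge dk/(1500\varepsilon^2)$. ■

## V. Concluding Remarks

We have determined how the dimension and the false alarm level jointly govern change detection with adaptive linear measurements. Their costs do not simply add, because a stricter false alarm requirement makes it worthwhile to learn more about the change before confirming it. The resulting term is $d\sqrt{8L}$ on the ball and reaches $d^{4/3}L^{1/3}$ for the hardest action sets.

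The worst-case bounds still differ by logarithms of $d$. SSC is computationally simple, but NRS uses a net of exponential size, and we do not know whether its guarantee can be attained efficiently. Sparse and low-rank changes are natural next cases, since Theorem 3.1 reduces them to computing $N(\rho)$.
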